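\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1 :} }{\hfill$\square$\par\medskip}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Sharp exponents for overestimating the complexity of a network under a Gaussian graphical model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Dickhaus estimate the proportion $\pi_1$ of edges in a $k$-dimensional Gaussian graphical model by the Schweder--Spj{\o}tvoll method, and show that the estimate is asymptotically conservative. We ask how conservative any estimator can be. We consider models with diagonal covariance and precision entries at most $c_0>1$ and with $\pi_1\ge\pi_*$, where $\pi_*k^2$ exceeds every power of $\log k$ and the permitted degree is of larger order than $k\sqrt{\pi_*}$. Suppose that an estimator based on $n$ observations is ratio consistent when all edges have strength at least $\kappa$, where $\kappa\to0$ and $n\kappa^2\to\infty$. We construct block-diagonal models in which it exceeds $(1+x)\pi_1$ with probability at least $\exp\{-(m(x)+o(1))\,n\kappa^2/(2\rho^2)\}$. Here $\rho=1-c_0^{-2}$, and the step function $m(x)$ is the least number of edges of a graph with spectral radius greater than $x$. Away from the jumps of $m$, the Schweder--Spj{\o}tvoll estimator with a small tuning parameter attains this exponent, provided that $\liminf n\kappa^2/\log(1/\pi_*)>2$, that $n\kappa^2=O(\log k)$, and that $n$ is large enough relative to the degrees and to $\log k$. Under the same sample size condition, $m$ also gives the exact worst-case exponent for the probability that Liu's edge selection procedure makes many discoveries and has a large false discovery proportion.
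\end{abstract}

\section{Introduction}

When a network is inferred from data, it is often summarized by the fraction of pairs of variables that interact directly. Analysts usually prefer to understate this fraction, since an overstatement reports structure that is not there. It is therefore useful to know how rare a serious overstatement can be made.

Let $\mathbf X\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ have dimension $k$ and precision matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}=(\omega_{ij})$. The associated Gaussian graphical model (GGM) has the edge set $E=\{(i,j):i<j,\ \omega_{ij}\ne0\}$. Its \emph{complexity} is $\pi_1=|E|/N$, where $N=k(k-1)/2$. \citet{liu2013} constructed an asymptotically normal statistic for each hypothesis $\omega_{ij}=0$, and thresholded these statistics in the manner of \citet{bh1995}. The resulting GFC procedure controls the false discovery proportion (FDP) in probability. Among the assumptions is that each vertex has $O(k^{a})$ non-negligible edges for some $a<1/2$.

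\citet{dd2026} apply the estimator of \citet{ss1982}, tuned as in \citet{sts2004}, to the GFC p-values. Their main conditions are $\sum_{i<j}|\omega_{ij}|=o(k^2)$ and a slight strengthening of it. They prove that the empirical distribution function of the p-values concentrates, and deduce that their estimate of $\pi_1$ is asymptotically conservative. These statements concern additive errors and convergence in probability. They do not say how likely it is that a small $\pi_1$ is overstated by a constant factor. The authors also leave open a theory linking complexity estimation to graph recovery at data-driven thresholds.

For independent statistics, the limits of estimating a proportion of signals are studied by \citet{mr2006}, \citet{cj2010} and \citet{cv2019}. For GGMs, \citet{wwr2010} and \citet{nll2019} give lower bounds for graph recovery and for testing graph properties. These bounds identify when an error probability can tend to zero, whereas we study the exponent at which it does. The FDP under Gaussian dependence has been analyzed through limit theorems by \citet{dr2016} and \citet{ko2024}, and the latter describe how a common factor causes bursts of false discoveries. More recently, \citet{dob2026} and \citet{lei2026} showed that Gaussian dependence can inflate the false discovery rate. In their constructions the means and the correlations of the statistics are chosen separately. In a GGM one matrix determines both, so dependence among null statistics has to be paid for with true edges.

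In this article we find the exact form of that trade-off. Write $m(x)$ for the least number of edges of a graph whose adjacency matrix has an eigenvalue greater than $x$. Roughly speaking, to produce $x$ false edges per true edge, $m(x)$ independent rare events are necessary, and in suitable block models they are sufficient. We work with bounded diagonal entries, with more than polylogarithmically many edges or discoveries, and with a degree bound that admits these block models. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Any estimator that does not undercount edges of strength $\kappa$, where $\kappa\to0$ and $n\kappa^2\to\infty$, overstates $\pi_1$ by a factor $1+x$ with worst-case probability at least $\exp\{-(m(x)+o(1))n\kappa^2/(2\rho^2)\}$ (Theorem~\ref{th:lower}). The constant $\rho$ is determined by the bound on the diagonal entries. The examples satisfy the weak dependence conditions of \citet{dd2026}.
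\item If $\liminf n\kappa^2/\log(1/\pi_*)>2$ and $n\kappa^2=O(\log k)$, a Schweder--Spj{\o}tvoll estimator attains this exponent over the models with $\pi_1\ge\pi_*$ (Theorem~\ref{th:upper}).
\item Over the models with $\pi_1\le\pi_*$, the worst-case probability that GFC at level $\alpha$ makes many discoveries and has $\FDP>\gamma$ is $\pi_*^{m(x)/\rho^2+o(1)}$, where $x=(\gamma-\alpha)/(1-\gamma)$. This remains true when an estimated null proportion is plugged in (Theorem~\ref{th:fdp}).
\end{enumerate}
Results (ii) and (iii) exclude the jumps of $m$. They also use an expansion of the test statistics, which we verify for best subset regression and for the Lasso under explicit sample size conditions. To our knowledge, neither exponent was known before.

Section~\ref{sec:desc} fixes the model and the procedures. Section~\ref{sec:res} states the theorems and gives the extremal example. Section~\ref{sec:num} tabulates the exponents, and Section~\ref{sec:conc} discusses what remains open. The remaining proofs are in the appendix.

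\section{Description of the problem}\label{sec:desc}

We observe $n$ independent copies of $\mathbf X$ and take $\boldsymbol\mu=\mathbf 0$. All limits are as $k\to\infty$, and $n$, $d$, $\pi_*$ and $\kappa$ may depend on $k$. A graph is identified with its edge set, so $|H|$ is the number of edges of $H$. The subgraph induced on a vertex set $K$ is $H[K]$.

Fix $c_0>1$ and put
\[
\rho=1-c_0^{-2}.
\]
For $1\le d\le k-1$, let $\cG$ be the class of precision matrices whose graph has maximum degree at most $d$ and which satisfy
\begin{equation}\label{eq:C1}
\max_i\sigma_{ii}\le c_0,\qquad \max_i\omega_{ii}\le c_0 .
\end{equation}
These are the bounds in Condition (C1) of \citet{liu2013} and \citet{dd2026}. Put $\theta_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$ and $\boldsymbol\Theta=(\theta_{ij})$. We call $|\theta_{ij}|$ the \emph{strength} of the edge $(i,j)$. The reference complexity $\pi_*$ is assumed to satisfy
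\begin{equation}\label{A1}
k\sqrt{\pi_*}=o(d),\qquad \pi_*N/(\log k)^M\to\infty\quad\text{for every }M. \tag{A1}
\end{equation}
In particular, $\pi_*\to0$. Let $\cG^+$ and $\cG^-$ consist of the members of $\cG$ with $\pi_1\ge\pi_*$ and $\pi_1\le\pi_*$, respectively. Let $\cG^+(\kappa)$ consist of the members of $\cG^+$ all of whose edges have strength at least $\kappa$.

The procedures that we study are built in three steps.
\begin{enumerate}[label=(\Roman*)]
\item In the regression of $X_i$ on the other coordinates, the coefficient of $X_j$ is $\beta_{i,j}=-\omega_{ij}/\omega_{ii}$. Let $\varepsilon_i\in\mathbb R^n$ be the vector of errors of this regression. Given estimates $\hat\beta_{i,j}$, let $\hat\varepsilon_i$ be the residual vector computed from the centered data. The statistic of \citet{liu2013} and its p-value are
\[
T_{ij}=\sqrt n\,
\frac{\ip{\hat\varepsilon_i}{\hat\varepsilon_j}+\hat\beta_{j,i}\|\hat\varepsilon_i\|^2+\hat\beta_{i,j}\|\hat\varepsilon_j\|^2}
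{\|\hat\varepsilon_i\|\,\|\hat\varepsilon_j\|},
\qquad p_{ij}=G(|T_{ij}|),
\]
where $G(t)=2\{1-\Phi(t)\}$.
\item For $\lambda\in[0,1)$, the Schweder--Spj{\o}tvoll estimates are
\[
\hat\pi_0(\lambda)=\frac{\#\{i<j:p_{ij}>\lambda\}}{N(1-\lambda)},\qquad
\hat\pi_1(\lambda)=1-\hat\pi_0(\lambda).
\]
\item The GFC procedure at level $\hat\alpha$ selects the pairs with $|T_{ij}|>\hat t$, where
\begin{equation}\label{eq:that}
\hat t=\inf\Big\{0\le t\le2\sqrt{\log k}:\ G(t)N\le\hat\alpha\max\big(1,\#\{i<j:|T_{ij}|>t\}\big)\Big\},
\end{equation}
and $\hat t=2\sqrt{\log k}$ if the set is empty. The \emph{plain} version uses a fixed level $\hat\alpha=\alpha$. The \emph{plug-in} version uses $\hat\alpha=\alpha/\min\{1,\hat\pi_0(\hat\lambda)\}$. Here $\hat\lambda$ is chosen from a fixed finite subset of $[0,1)$ by any rule, for instance the bootstrap. We write $R$ for the number of selected pairs and $\FDP$ for the fraction of them outside $E$.
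\end{enumerate}

Put $Y_i=\sqrt{\omega_{ii}}\,\varepsilon_i$. The $n\times k$ matrix with columns $Y_i$ has independent $N(\mathbf 0,\boldsymbol\Theta)$ rows. For all $i$ and $j$, including $i=j$, define
\[
Z_{ij}=\frac{\ip{Y_i}{Y_j}-n\theta_{ij}}{\sqrt n}.
\]
An event has \emph{overwhelming probability} if its complement has probability $O(k^{-M})$ for every $M$, uniformly over $\cG$. Results about the statistics $T_{ij}$ use Condition (A2). It requires that $n\ge(\log k)^{10}$ and that, for some $\psi_k=o(1/\sqrt{\log k})$, with overwhelming probability
\begin{equation}\label{A2}
|T_{ij}-Z_{ij}+\sqrt n\,\theta_{ij}|\le\psi_k\,(1+\sqrt n\,|\theta_{ij}|)\qquad\text{for all }i<j. \tag{A2}
\end{equation}
This is the expansion on which \citet{liu2013} and \citet{dd2026} rely, with a quantified failure probability. The next lemma gives two cases in which it holds.

\begin{lemma}\label{l:A2}
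Let $n\ge(\log k)^{10}$, and let $\ell=\ell_k$ satisfy $\ell/\log k\to\infty$. Then \eqref{A2} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Each regression is fitted by least squares over all sets of at most $d$ predictors, and $d^2\ell^2\log k=o(n)$.
\item Each regression is fitted by the Lasso, minimizing $(2n)^{-1}\|\hat\varepsilon_i\|^2+\sqrt{\ell/n}\,\|\hat\beta_i\|_1$, and $d^4\ell^2\log k=o(n)$.
\end{enumerate}
\end{lemma}

Since $\ell/\log k$ may diverge arbitrarily slowly, case (a) only needs $d^2(\log k)^3=o(n)$. Conditions \eqref{A1} and \eqref{A2} hold together for the Lasso when, for example, $n\asymp k^{0.9}$, $d\asymp k^{0.2}$ and $\pi_*=k^{-1.7}$. They also hold for ordinary least squares when $d=k-1$ and $k^2(\log k)^3=o(n)$. In that case the graph is unrestricted, and $\pi_*$ may tend to zero arbitrarily slowly.

\section{Theoretical results}\label{sec:res}

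Let $\xi_m$ be the largest spectral radius of a graph with $m$ edges, and define
\begin{equation}\label{eq:m}
m(x)=\min\{m\ge1:\xi_m>x\},\qquad x>0 .
\end{equation}
We call $x$ \emph{regular} if it is none of the numbers $\xi_m$. The function $m(\cdot)$ is constant near every regular point.

The constant estimator $0$ never overstates the complexity, so a lower bound needs a requirement in the other direction. We call an estimator $\hat\pi_1$ \emph{$\kappa$-sensitive} if
\[
\sup_{\boldsymbol\Omega\in\cG^+(\kappa)}\Pr\{\hat\pi_1<(1-\eta)\pi_1\}\to0\qquad\text{for every }\eta>0 .
\]
The estimator may be any function of the data, and need not use p-values.

\begin{theorem}\label{th:lower}
Assume \eqref{A1}, $\kappa\to0$ and $n\kappa^2\to\infty$. For every $\kappa$-sensitive estimator and every fixed $x>0$,
\[
\sup_{\boldsymbol\Omega\in\cG^+(\kappa)}\Pr\{\hat\pi_1>(1+x)\pi_1\}\ \ge\
\exp\Big\{-\big(m(x)+o(1)\big)\frac{n\kappa^2}{2\rho^2}\Big\}.
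\]
\end{theorem}

The next theorem shows that both the step function and the constant $\rho$ are sharp. Its upper bound also covers models with arbitrarily weak edges.

\begin{theorem}\label{th:upper}
Assume \eqref{A1}, \eqref{A2}, $\liminf n\kappa^2/\log(1/\pi_*)>2$ and $n\kappa^2=O(\log k)$. Put $\lambda_k=G\big(\sqrt n\,\kappa-(n\kappa^2)^{1/4}\big)$. Then $\hat\pi_1(\lambda_k)$ is $\kappa$-sensitive, and for every fixed regular $x>0$,
\[
\sup_{\boldsymbol\Omega\in\cG^+}\Pr\{\hat\pi_1(\lambda_k)>(1+x)\pi_1\}
=\exp\Big\{-\big(m(x)+o(1)\big)\frac{n\kappa^2}{2\rho^2}\Big\}.
\]
\end{theorem}

We now turn to graph recovery at the data-driven threshold \eqref{eq:that}. The FDP of a handful of discoveries is unstable even under independence, so we consider outcomes with at least $r$ discoveries, where
\begin{equation}\label{eq:r}
r\le\pi_*N/4,\qquad r/(\log k)^M\to\infty\quad\text{for every }M .
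\end{equation}
No assumption is made on the strengths of the edges.

\begin{theorem}\label{th:fdp}
Assume \eqref{A1}, \eqref{A2} and \eqref{eq:r}. Fix $0<\alpha<\gamma<1$ such that $x=(\gamma-\alpha)/(1-\gamma)$ is regular. Then both the plain and the plug-in GFC procedures satisfy
\[
\sup_{\boldsymbol\Omega\in\cG^-}\Pr\{\FDP>\gamma,\ R\ge r\}=\pi_*^{\,m(x)/\rho^2+o(1)} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{A1}, \eqref{A2} and \eqref{eq:r}. Put $L=\log(1/\pi_*)$, and define $\kappa$ by $\sqrt n\,\kappa=\sqrt{2L}+L^{1/4}$. Consider any selection rule that misses only a fraction $o_P(1)$ of the edges, uniformly over the members of $\cG$ with $\pi_1\ge\pi_*/5$ and all strengths at least $\kappa$. Both GFC procedures are such rules. For every such rule and every fixed $\gamma\in(0,1)$,
\[
\sup_{\boldsymbol\Omega\in\cG^-}\Pr\{\FDP>\gamma,\ R\ge r\}\ \ge\ \pi_*^{\,m(\gamma/(1-\gamma))/\rho^2+o(1)} .
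\]
Hence GFC has the best exponent among these rules if $\alpha<\gamma<1/2$. The same is true if $\gamma/(1-\gamma)$ is regular and $\alpha$ is small enough.
\end{corollary}

All the lower bounds come from one construction. Cliques with constant precision entries were used as hard instances for graph recovery by \citet{wwr2010}. We use several cliques and take their sizes from a Perron vector.

\medskip
\noindent\textbf{Example (Blocks with Perron weights):}
Fix $m\ge1$. Let $H$ be a graph on $\{1,\dots,v\}$ with $m$ edges and spectral radius $\xi_m$. Let $\mathbf A$ be its adjacency matrix, and let $y\ge0$ be a unit vector with $\mathbf Ay=\xi_my$. For $w\to\infty$ with $w=o(d)$, take disjoint vertex sets $B_1,\dots,B_v$ of sizes $k_u=\lceil wy_u\rceil$. For $z\ge0$, let $\boldsymbol\Theta_z$ have unit diagonal and the off-diagonal entries
\[
\theta_{ij}=
\begin{cases}
\rho,&\text{if $i$ and $j$ lie in the same block},\\
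z,&\text{if $i\in B_u$, $j\in B_{u'}$ and $uu'\in H$},\\
0,&\text{otherwise}.
\end{cases}
\]
Put $\boldsymbol\Omega_z=c_0\boldsymbol\Theta_z$. Let $E_z$ be its edge set and $P_z$ the law of the sample. The graph of $\boldsymbol\Omega_0$ is a union of disjoint cliques. Passing to $\boldsymbol\Omega_\kappa$ multiplies the number of edges by about $1+\xi_m$, but it changes only $m$ parameters.

\begin{lemma}\label{l:ex}
Let $\kappa\to0$ and $n\kappa^2\to\infty$. For large $k$, the matrices $\boldsymbol\Omega_0$ and $\boldsymbol\Omega_\kappa$ belong to $\cG$ and have all strengths at least $\kappa$. Moreover,
\begin{equation}\label{eq:counts}
|E_0|=(1+o(1))\,w^2/2,\qquad |E_\kappa|=(1+\xi_m+o(1))\,|E_0| .
\end{equation}
If events $A$ satisfy $P_\kappa(A)\to1$, then $P_0(A)\ge\exp\{-(m+o(1))n\kappa^2/(2\rho^2)\}$.
\end{lemma}

\begin{pf}
Let $\mathbf U$ have the indicators of the blocks as its columns. On the union of the blocks,
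\[
\boldsymbol\Theta_z=(1-\rho)\mathbf I+\mathbf U(\rho\mathbf I+z\mathbf A)\mathbf U',
\]
and elsewhere $\boldsymbol\Theta_z$ is the identity. For $z\le\rho/\xi_m$ we obtain $\boldsymbol\Theta_z\succeq(1-\rho)\mathbf I=c_0^{-2}\mathbf I$. Thus $\sigma_{ii}\le c_0=\omega_{ii}$. All degrees are $O(w)=o(d)$. The counts follow from $\sum_uy_u^2=1$ and $\sum_{uu'\in H}y_uy_{u'}=\xi_m/2$.

The normalized indicator of a nonempty block $B_u$ is an eigenvector of $\boldsymbol\Theta_0$ with eigenvalue $1-\rho+\rho k_u\ge\rho k_u$. The difference $\boldsymbol\Theta_\kappa-\boldsymbol\Theta_0$ vanishes on the orthogonal complement of these vectors. In their basis it has the entries $\kappa\sqrt{k_uk_{u'}}\,A_{uu'}$. Therefore the eigenvalues $\nu_i$ of $\boldsymbol\Theta_0^{-1/2}(\boldsymbol\Theta_\kappa-\boldsymbol\Theta_0)\boldsymbol\Theta_0^{-1/2}$ satisfy $\sum_i\nu_i^2\le2m\kappa^2/\rho^2$, whatever the block sizes. Hence
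\[
\KL(P_\kappa\|P_0)=\frac n2\sum_i\Big\{\frac1{1+\nu_i}-1+\log(1+\nu_i)\Big\}
\le(1+O(\kappa))\,\frac{m\,n\kappa^2}{2\rho^2}.
\]
We conclude by the classical change of measure \citep{bah1960}. The data processing inequality gives $\KL(P_\kappa\|P_0)\ge P_\kappa(A)\log\{1/P_0(A)\}-\log2$, which implies the last assertion.
\end{pf}

\noindent\textbf{Remarks}
\begin{enumerate}[label=(\arabic*)]
\item The model $\boldsymbol\Omega_0$ is block diagonal with blocks of size $o(k)$. It is an instance of the first example of \citet{dd2026} and satisfies both of their weak dependence conditions. On a block, its covariance matrix is $c_0\{\mathbf I-\rho\mathbf 1\mathbf 1'/(1-\rho+\rho k_u)\}$. So even the absolute row sums of $\boldsymbol\Sigma$ are at most $2c_0$.
\item Suppose that the null p-values were independent and uniform. Since $\lambda_k=o(\pi_*)$, a binomial tail bound would make the probability in Theorem~\ref{th:upper} at most $e^{-x\pi_*N}$ for large $k$. This is smaller than every power of $1/k$. In a GGM, if $n\kappa^2=2b\log k$, no $\kappa$-sensitive estimator does better than $k^{-b\,m(x)/\rho^2+o(1)}$.
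\item The exponents involve no union bound over the positions of the false edges. The proof shows that the positions that matter lie in a small vertex set, which is determined by $\boldsymbol\Omega$.
\end{enumerate}

\section{Numerical illustration}\label{sec:num}

The problem of finding $\xi_m$ was posed by \citet{bh1985} and solved by \citet{row1988}. If $m=\binom b2+c$ with $0\le c<b$, the maximum is attained by a clique on $b$ vertices together with one further vertex joined to $c$ of them. Consequently $m(x)\sim x^2/2$ as $x\to\infty$. Our proofs use only the definition \eqref{eq:m}. Table~\ref{tab} lists the first steps.

\begin{table}[ht]
\centering
\caption{The integer $m(x)$ rises from $m$ to $m+1$ at $x=\xi_m$. In Theorem~\ref{th:fdp} this happens at $\gamma_m=1-(1-\alpha)/(1+\xi_m)$, shown here for $\alpha=0.05$.}\label{tab}
\medskip
\begin{tabular}{clcc}
\toprule
$m$ & Extremal graph $H$ & $\xi_m$ & $\gamma_m$\\
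\midrule
1 & one edge & 1.000 & 0.525\\
2 & path with two edges & 1.414 & 0.606\\
3 & triangle & 2.000 & 0.683\\
4 & triangle with a pendant edge & 2.170 & 0.700\\
5 & $K_4$ minus an edge & 2.562 & 0.733\\
6 & $K_4$ & 3.000 & 0.763\\
\bottomrule
\end{tabular}
\end{table}

In the worst case, overstating the complexity by $1\%$ and by $99\%$ have the same exponent. The exponent doubles for an overstatement of $101\%$ and triples for one of $142\%$. Likewise, for GFC at level $0.05$, an FDP above $0.06$ and an FDP above $0.52$ have the same worst-case exponent. These values are asymptotic, and we have not studied their accuracy in finite samples.

\section{Concluding Remarks}\label{sec:conc}

Weak dependence in the sense of \citet{dd2026} ensures that the empirical distribution of the p-values concentrates. Theorem~\ref{th:lower} shows that it cannot ensure the reliability that independent p-values would give, whichever sensitive estimator is used. In the range of Theorem~\ref{th:upper}, a suitably tuned Schweder--Spj{\o}tvoll estimator already has the best possible exponent. The same extremal graphs govern the FDP of the GFC procedure, which gives one precise link between complexity estimation and graph recovery.

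Several cases remain open. We have not determined the exponents at the points $x=\xi_m$. Theorem~\ref{th:lower} also holds when $n\kappa^2$ is below $2\log(1/\pi_*)$ or of larger order than $\log k$, but we prove no matching upper bound there. Finally, the extremal models have degrees of order $\sqrt{|E|}$, and the largest eigenvalue of $\boldsymbol\Omega$ is of the same order. Our lower bounds do not apply to classes that exclude such models, and it would be interesting to find the right exponents for them.

\section{Appendix}

We first prove five lemmas that lead to a tail bound for the number of false edges, and then a lemma on missed edges. The proofs of the results of Section~\ref{sec:res} follow. The proof of Lemma~\ref{l:A2} comes last. We shall use the standard bounds
\begin{equation}\label{eq:G}
G(t)\le e^{-t^2/2},\qquad 0\le-(\log G)'(t)\le1+t\qquad(t\ge0),
\end{equation}
and the relation $\log G(t)\sim-t^2/2$ as $t\to\infty$.

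Under \eqref{A2}, let $\cE$ be the event that the inequalities in \eqref{A2} hold and that $\max_{i,j}|Z_{ij}|\le\log k$. By Bernstein's inequality, $\cE$ has overwhelming probability. Define the graph of \emph{strong edges} by
\[
\Gamma=\{(i,j):i<j,\ |\theta_{ij}|>\delta\},\qquad \delta=\frac{2\log k}{\sqrt n}\le\frac2{(\log k)^4}.
\]
For large $k$, on $\cE$,
\begin{equation}\label{eq:strong}
|T_{ij}|>2\sqrt{\log k}\qquad\text{for all }(i,j)\in\Gamma .
\end{equation}
On $\cE$, let $F_t$ be the graph of the pairs with $\theta_{ij}=0$ and $|T_{ij}|\ge t$. Off $\cE$, let $F_t$ be empty. The graphs $F_t$ and $\Gamma$ have no common edge, and $|Z_{ij}|\ge t-\psi_k$ on every edge of $F_t$. A vertex set is \emph{$\Gamma$-independent} if it contains no edge of $\Gamma$.

\begin{lemma}\label{l:ind}
Assume \eqref{A2} and fix $M$. Let $0\le t\le M\sqrt{\log k}$, and let $H$ be a graph on a $\Gamma$-independent set $U$ with $|U|\le2(\log k)^2$. Then
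\[
\Pr(H\subset F_t)\le\{(1+o(1))\,G(t)\}^{|H|},
\]
where the $o(1)$ term is uniform in $\boldsymbol\Omega\in\cG$, $t$ and $H$.
\end{lemma}

\begin{pf}
We may assume that $\theta_{ij}=0$ on the edges of $H$. Order $U$ arbitrarily. For $j\in U$, let $W$ be the set of its predecessors, and let $B\subset W$ be the set of its earlier neighbors in $H$. The absolute row sums of $\boldsymbol\Theta_{UU}-\mathbf I$ are at most $4(\log k)^{-2}$. Thus, given $(Y_u)_{u\in W}$,
\[
Y_j\sim N\Big(\sum_{u\in W}b_uY_u,\ \sigma^2\mathbf I_n\Big),\qquad
b=\boldsymbol\Theta_{WW}^{-1}\boldsymbol\Theta_{Wj},
\]
with $\|b\|_1\le8(\log k)^{-2}$ and $\sigma^2=1-O((\log k)^{-2})$. For $i\in B$ we have $\sum_ub_u\theta_{ui}=\theta_{ji}=0$. So $(Z_{ij})_{i\in B}$ is conditionally Gaussian, with means $\sum_ub_uZ_{ui}$ and covariances $\sigma^2(\theta_{ii'}+Z_{ii'}/\sqrt n)$.

Suppose that $|Z_{uu'}|\le\log k$ for all $u,u'\in W$. Then the means are at most $8/\log k$ in absolute value. The eigenvalues of the covariance matrix lie in $[1-\zeta,1+\zeta]$ for a deterministic $\zeta=O((\log k)^{-2})$. After centering, the conditional density is therefore at most $\{(1+\zeta)/(1-\zeta)\}^{|B|/2}$ times the density of $N(\mathbf 0,(1+\zeta)\mathbf I)$. Hence the conditional probability that $|Z_{ij}|\ge t-\psi_k$ for all $i\in B$ is at most
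\[
\bigg\{\sqrt{\frac{1+\zeta}{1-\zeta}}\;G(t')\bigg\}^{|B|},\qquad
t'=\frac{(t-\psi_k-8/\log k)_+}{\sqrt{1+\zeta}} .
\]
Since $t-t'=o(1/\sqrt{\log k})$, \eqref{eq:G} gives $G(t')\le(1+o(1))G(t)$. The bound supposed on the $Z_{uu'}$ depends only on $(Y_u)_{u\in W}$, and it holds on $\cE$. Integrating out the vertices from the last to the first proves the lemma.
\end{pf}

The next lemma is purely combinatorial. It confines any large excess of false edges to a small deterministic vertex set. Bounding an upper tail by counting well-separated tuples, and isolating a dense core, are ideas from the study of subgraph counts \citep{jr2002,hms2022}.

\begin{lemma}\label{l:loc}
Let $\Gamma$ be a fixed graph and $F$ a random graph on $k\ge3$ vertices, with no common edge. Let $q\ge20$ be an integer and $\tau,\eta\in(0,1]$. Suppose that $\Pr(H\subset F)\le\tau^{|H|}$ for every graph $H$ on a $\Gamma$-independent set of at most $2q$ vertices. Let $s\ge\max\{|\Gamma|,\ \tau N/2,\ 4q^{14}\}$.
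\begin{enumerate}[label=(\alph*)]
\item If $|\Gamma|\le s/q^7$, then $\Pr\{|F|>(1+\eta)\tau N+8s/q\}\le3(1+\eta)^{-q}$.
\item If $\tau\le q^{-12}$, there is a deterministic vertex set $K$ with $|K|\le4q^7\sqrt s$ such that the same bound holds with $|F|-|F[K]|$ in place of $|F|$.
\end{enumerate}
\end{lemma}

\begin{pf}
Put $a=\sqrt s$. Since $k^2\le3N$, we have $\tau k^2\le6s$ and $\tau k\le\sqrt{6\tau}\,a$. Say that two vertices \emph{conflict} if they are equal or adjacent in $\Gamma$. Let $K_0$ and $K$ be the sets of vertices that conflict with more than $a/q^4$ and more than $a/q^7$ vertices, respectively. Then $K_0\subset K$. Since $a/q^7\ge2$, summing degrees gives
\[
|K_0|\le4q^4|\Gamma|/a,\qquad |K|\le4q^7|\Gamma|/a\le4q^7a .
\]

\emph{Stars.} Let a vertex set $W$ and a number $D>0$ be such that every $A\subset W$ with $|A|\ge D$ contains at most $|A|^2/q^2$ conflicting ordered pairs. At least half of the $q$-tuples from such an $A$ are then free of conflicts. Let $f_i$ be the number of $F$-neighbors of $i$ in $W$. A conflict-free $q$-tuple of these neighbors forms, with $i$, a star on a $\Gamma$-independent set. Hence $\mathbb E[f_i^q\,I\{f_i\ge D\}]\le2(\tau k)^q$, and Markov's inequality yields
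\begin{equation}\label{eq:star}
\Pr\Big(\sum_if_i\,I\{f_i\ge D\}>\frac sq\Big)\le\frac qs\cdot\frac{2k(\tau k)^q}{D^{q-1}}\le12q\Big(\frac{\tau k}D\Big)^{q-1}.
\end{equation}
If $\tau k/D\le3/q$, the right side is at most $2^{-q}$.

First let $W$ be the set of all vertices and $D=q^2a$. This choice is admissible, because $(|A|+2|\Gamma|)/|A|^2\le1/(q^2a)+2/q^4\le q^{-2}$. It also satisfies $\tau k/D\le3/q$. Obtain $F'$ from $F$ by deleting all edges at vertices of $F$-degree at least $q^2a$. Except with probability $2^{-q}$, at most $s/q$ edges are deleted.

\emph{Matchings.} Let $F''$ consist of the edges of $F'$ with no endpoint in $K_0$. Choose $q$ edges of $F''$ in succession, so that no endpoint conflicts with an earlier endpoint. At each step, at most $2q\cdot(a/q^4)\cdot q^2a=2s/q$ edges are unavailable. There are thus at least $(|F''|-2s/q)_+^q$ such sequences. Each is a matching on a $\Gamma$-independent set, so their expected number is at most $(\tau N)^q$. Therefore, except with probability $(1+\eta)^{-q}$,
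\[
|F''|\le(1+\eta)\tau N+2s/q .
\]

In case (a), at most $|K_0|q^2a\le4q^6|\Gamma|\le4s/q$ edges of $F'$ meet $K_0$. Adding the three contributions proves the claim.

In case (b), it remains to count the edges of $F$ between $K_0$ and the complement of $K$. Apply \eqref{eq:star} with $W=K^c$ and $D=a/q^5$. This choice is admissible by the definition of $K$, and $\tau k/D\le\sqrt{6\tau}\,q^5\le3/q$. Except with probability $2^{-q}$, there are at most $s/q+|K_0|a/q^5\le5s/q$ such edges. This proves (b).
\end{pf}

The spectral radius enters through the next lemma. Let $\Gamma$ and $F$ be graphs on $K$, and let each edge of $F$ carry a sign. Let $H$ be a signed graph on $\{1,\dots,v\}$. A \emph{$b$-copy} of $H$ is a $v\times b$ array of distinct vertices of $K$ with the following two properties.
\begin{itemize}
\item Entries in different rows are never adjacent in $\Gamma$.
\item If $uu'\in H$, every entry of row $u$ is joined in $F$ to every entry of row $u'$, with the sign of $uu'$.
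\end{itemize}
The proof combines the weight-shifting argument of \citet{ms1965} with supersaturation \citep{es1983} and the convexity argument of \citet{erd1964}.

\begin{lemma}\label{l:sat}
For $x>0$ and an integer $b\ge2$, there is a constant $C_1$ with the following property. Suppose that $\Gamma$ and $F$ have no common edge, that $0<\zeta\le1/2$, and that
\[
|F|\ge x|\Gamma|+\zeta|K|^2,\qquad |K|\ge\zeta^{-C_1}.
\]
Then some signed graph $H$ with $m(x)$ edges and $v\le2m(x)$ vertices has at least $\zeta^{C_1}|K|^{vb}$ $b$-copies.
\end{lemma}

\begin{pf}
Put $m=m(x)$ and $w=\lceil2x/\zeta\rceil+1$. Draw $i_1,\dots,i_w$ independently and uniformly from $K$. Define two graphs on $\{1,\dots,w\}$. In $F'$, join $u$ and $u'$ if $i_ui_{u'}\in F$. In $\Gamma'$, join $u\ne u'$ if $i_u=i_{u'}$ or $i_ui_{u'}\in\Gamma$. These graphs have no common edge. Writing $\mathbf A$ for adjacency matrices, put
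\[
Q(y)=y'\{\mathbf A_{F'}-x(\mathbf I+\mathbf A_{\Gamma'})\}y .
\]
For $C_1$ large we have $|K|\ge x/\zeta$, and then
\[
\mathbb E\,Q(\mathbf 1)=w(w-1)\frac{2|F|-x(2|\Gamma|+|K|)}{|K|^2}-xw\ \ge\ \frac{\zeta\,w(w-1)}2 .
\]
Since $Q(\mathbf 1)\le w(w-1)$, it follows that $\Pr\{Q(\mathbf 1)>0\}\ge\zeta/2$.

Suppose that $Q(\mathbf 1)>0$. Among the vectors $y\ge0$ with $Q(y)>0$, choose one with the smallest support. Suppose that $u$ and $u'$ in this support are adjacent in $\Gamma'$. Then $Q(e_u-e_{u'})=0$, so $Q$ is affine along the direction $e_u-e_{u'}$. We could then move all the weight of one of the two vertices to the other without decreasing $Q$, contrary to minimality. Hence the support is $\Gamma'$-independent, and $y'\mathbf A_{F'}y>x\|y\|^2$. The graph induced by $F'$ on the support has spectral radius greater than $x$, so it has at least $m$ edges. Keep $m$ of them and their endpoints.

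For a signed graph $H$ on $\{1,\dots,v\}$ with $m$ edges and $v\le2m$, let $p_H$ be the proportion of $1$-copies of $H$ in $K^v$. We have shown that $\zeta/2\le w^{2m}\sum_Hp_H$. The sum is finite, so some $H$ has $p_H\ge c\,\zeta^{2m+1}$, where $c>0$ depends only on $x$.

Now replace the $v$ random coordinates, one at a time, by $b$ independent copies. By Jensen's inequality, a uniformly random $v\times b$ array has all of its transversals among the $1$-copies of $H$ with probability at least $p_H^{b^v}$. Such an array is a $b$-copy unless a vertex is repeated within a row. A repetition has probability at most $vb^2/|K|$. For $C_1$ large, $p_H^{b^v}-vb^2/|K|\ge\zeta^{C_1}$.
\end{pf}

From now on, each edge $(i,j)$ of $F_t$ carries the sign of $Z_{ij}$. The next lemma accounts for the constant $\rho$.

\begin{lemma}\label{l:cher}
Assume \eqref{A2}. Fix $M$, an integer $b\ge2$ and a signed graph $H$ with $m$ edges on $v$ vertices. Put $\rho_b=1-(1-1/b)^2c_0^{-2}$. Uniformly over $\boldsymbol\Omega\in\cG$, over $1\le t\le M\sqrt{\log k}$ and over fixed arrays,
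\[
\Pr(\text{the array is a $b$-copy of $H$ for $\Gamma$ and $F_t$})\le\exp\Big\{-(1-o(1))\frac{mt^2}{2\rho_b^2}\Big\}.
\]
\end{lemma}

\begin{pf}
We may assume that the entries are distinct, that $|\theta_{ij}|\le\delta$ between different rows, and that $\theta_{ij}=0$ between rows adjacent in $H$. Otherwise the probability is zero.

Let $(y_1,\dots,y_k)\sim N(\mathbf 0,\boldsymbol\Theta)$, and let $\bar y_u$ be the average of the $y_i$ over row $u$. The conditional variance of $y_i$ given all other coordinates is $1/(\boldsymbol\Theta^{-1})_{ii}=1/(\sigma_{ii}\omega_{ii})\ge c_0^{-2}$. The coefficient of $y_i$ in $y_i-\bar y_u$ is $1-1/b$. Hence
\[
1-\Var(\bar y_u)=\frac1b\sum_{i\text{ in row }u}\Var(y_i-\bar y_u)\ge(1-1/b)^2c_0^{-2}.
\]
So the covariance matrix $\mathbf C$ of $\bar y=(\bar y_1,\dots,\bar y_v)'$ has operator norm at most $\rho_b+v\delta$.

Let $\mathbf A$ be the signed adjacency matrix of $H$, and put $\mathbf B=\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}$. Then $\operatorname{tr}\mathbf B=0$, because $\mathbf C$ vanishes on the edges of $H$. Also $\|\mathbf B\|_F^2\le2m(\rho_b+v\delta)^2$. For $h=o(1)$ this gives
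\[
\log\mathbb E\exp(h\,\bar y'\mathbf A\bar y/2)=-\tfrac12\log\det(\mathbf I-h\mathbf B)\le(1+o(1))\,h^2m\rho_b^2/2 .
\]
Suppose that the array is a $b$-copy. For each edge of $H$, average the signed values $Z_{ij}$ over its $b^2$ pairs, and then sum over the edges. We find that the sum of $\bar y'\mathbf A\bar y/2$ over the $n$ observations is at least $m\sqrt n\,(t-\psi_k)$. Chernoff's bound with $h=t/(\rho_b^2\sqrt n)$ completes the proof.
\end{pf}

\begin{lemma}\label{l:key}
Assume \eqref{A2}, and fix $x>0$, $\eta\in(0,1)$ and $M$. There are constants $c,C>0$ such that the following holds for all large $k$ and all $\boldsymbol\Omega\in\cG$. Let $0\le t\le M\sqrt{\log k}$, let $q$ be an integer with $C\le q\le(\log k)^2$, and let $s\ge\max\{|\Gamma|,\ G(t)N,\ q^C\}$. Then
\begin{equation}\label{eq:key1}
\Pr\{|F_t|>G(t)N+x|\Gamma|+\eta s\}\le e^{-cq}+q^C\,G(t)^{(1-\eta)m(x)/\rho^2}.
\end{equation}
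If in addition $|\Gamma|\le s/q^7$, then
\begin{equation}\label{eq:key2}
\Pr\{|F_t|>G(t)N+\eta s\}\le e^{-cq}.
\end{equation}
\end{lemma}

\begin{pf}
By Lemma~\ref{l:ind}, Lemma~\ref{l:loc} applies to $F_t$ with $\tau=\min\{1,(1+o(1))G(t)\}$ and with $\eta/8$ in place of $\eta$. For $k$ and $C$ large,
\[
(1+\eta/8)\tau N+8s/q\le G(t)N+\eta s/2,\qquad 3(1+\eta/8)^{-q}\le e^{-cq}.
\]
Part (a) of Lemma~\ref{l:loc} now gives \eqref{eq:key2}.

Put $m=m(x)$. If $G(t)>q^{-13}$, then \eqref{eq:key1} is trivial for $C\ge13m/\rho^2$. Otherwise $\tau\le q^{-12}$, and part (b) provides a set $K$ with $|K|^2\le16q^{14}s$. Except with probability $e^{-cq}$, the event in \eqref{eq:key1} implies
\[
|F_t[K]|>x|\Gamma|+\eta s/2\ \ge\ x|\Gamma[K]|+\zeta|K|^2,\qquad \zeta=\frac{\eta}{32q^{14}} .
\]
Choose $b$ so that $\rho^2/\rho_b^2>1-\eta/2$, and let $C_1$ be as in Lemma~\ref{l:sat}. The last display forces $|K|\ge\sqrt{\eta s}$, which is at least $\zeta^{-C_1}$ for $C$ large. So, for one of finitely many signed graphs $H$ with $m$ edges, a proportion at least $\zeta^{C_1}$ of the arrays from $K$ are $b$-copies of $H$.

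The set $K$ is deterministic. By Markov's inequality and Lemma~\ref{l:cher}, this event has probability
\[
O(\zeta^{-C_1})\exp\{-(1-o(1))mt^2/(2\rho_b^2)\}.
\]
Since $G(t)\le C^{-13}$, the ratio of $t^2/2$ to $-\log G(t)$ is as close to one as we wish when $C$ is large. This proves \eqref{eq:key1}.
\end{pf}

\begin{lemma}\label{l:power}
Assume \eqref{A2}, $n\kappa^2=O(\log k)$, $t\ge0$ and $\sqrt n\,\kappa-t\to\infty$. Uniformly over the members of $\cG$ with all strengths at least $\kappa$, the number of edges with $|T_{ij}|\le t$ is $o_P(|E|)$.
\end{lemma}

\begin{pf}
On $\cE$, such an edge has $|Z_{ij}|\ge\sqrt n\,\kappa(1-\psi_k)-\psi_k-t$, and this bound tends to infinity. We have $\mathbb EZ_{ij}^2=1+\theta_{ij}^2\le2$. By Chebyshev's inequality, the expected fraction of edges with so large a value of $|Z_{ij}|$ tends to zero.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:lower}]
Use the example with $m=m(x)$ and $w=2k\sqrt{\pi_*}$. By \eqref{A1} and Lemma~\ref{l:ex}, both $\boldsymbol\Omega_0$ and $\boldsymbol\Omega_\kappa$ lie in $\cG^+(\kappa)$ for large $k$. Let $A$ be the event $\{\hat\pi_1>(1+x)|E_0|/N\}$. Since $\xi_m>x$, sensitivity and \eqref{eq:counts} give $P_\kappa(A)\to1$. Lemma~\ref{l:ex} now gives the required lower bound on $P_0(A)$.
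\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:upper}]
Put $t=\sqrt n\,\kappa-(n\kappa^2)^{1/4}$ and $R_t=\#\{i<j:|T_{ij}|\ge t\}$. The assumptions give $\kappa\to0$, $t^2\sim n\kappa^2\to\infty$ and $\lambda_k=G(t)=o(\pi_*)$. Moreover,
\[
\hat\pi_1(\lambda_k)=\frac{R_t/N-\lambda_k}{1-\lambda_k}\le\frac{R_t}N .
\]
By Lemma~\ref{l:power}, $R_t\ge(1-o_P(1))|E|$ uniformly over $\cG^+(\kappa)$. So the estimator is $\kappa$-sensitive, and the lower bound follows from Theorem~\ref{th:lower}.

For the upper bound, choose $x'\in(0,x)$ with $m(x')=m(x)$, and let $0<\eta<\min\{1,(x-x')/2\}$. Let $\boldsymbol\Omega\in\cG^+$. On $\cE$ we have $R_t\le|E|+|F_t|$. Hence, for large $k$, the event $\cE\cap\{\hat\pi_1(\lambda_k)>(1+x)\pi_1\}$ implies
\[
|F_t|>x|E|\ge G(t)N+x'|\Gamma|+\eta|E| .
\]
Apply \eqref{eq:key1} with $x'$, $s=|E|$ and $q=\lfloor t^3\rfloor$. This is permitted by \eqref{A1} and $t^2=O(\log k)$. The probability of overestimation is at most
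\[
\Pr(\cE^c)+e^{-cq}+q^C\exp\{-(1-\eta)m(x)t^2/(2\rho^2)\}.
\]
The first two terms are $o(e^{-Mt^2})$ for every $M$, and $q^C=e^{o(t^2)}$. Since $\eta$ is arbitrarily small, the result follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:fdp}]
Put $m=m(x)$, $J=m/\rho^2$ and $L=\log(1/\pi_*)$. For large $k$ we have $L\le2\log k$, so $\Pr(\cE^c)$ is smaller than every power of $\pi_*$.

\emph{Upper bound.} Choose $x'\in(0,x)$ with $m(x')=m$. Since $\alpha+x(1-\gamma)=\gamma$, every sufficiently small $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
\alpha(1+\eta)^2+x'(1-\gamma)(1+\eta)+\eta<\gamma,\qquad(1-\gamma)(1+\eta)\le1 .
\end{equation}
Let $\boldsymbol\Omega\in\cG^-$, so that $|\Gamma|\le\pi_*N$.

We first control the plug-in level. Clearly $\hat\pi_0(0)=1$. For a fixed $\lambda=G(t)\in(0,1)$, on $\cE$ there are at most $\pi_*N+|F_t|$ p-values in $[0,\lambda]$. Apply \eqref{eq:key2} with $s=N$, $q=\lfloor L^2/4\rfloor$ and a sufficiently small tolerance. A union bound over the possible values of $\hat\lambda$ shows that $\Pr\{\hat\alpha>(1+\eta)\alpha\}$ is smaller than every power of $\pi_*$.

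Now suppose that $\cE$ occurs, that $\hat\alpha\le(1+\eta)\alpha$, that $R\ge r$ and that $\FDP>\gamma$. Let $s$ be the point of the grid $\{r(1+\eta)^l:l=0,1,\dots\}\cap[0,N]$ with $s\le R<(1+\eta)s$. We claim that $G(\hat t)N\le\hat\alpha R$. If the set in \eqref{eq:that} is nonempty, this follows from right continuity. Otherwise it follows from $G(2\sqrt{\log k})N\le1\le\alpha r$.

Define $t_s$ by $G(t_s)=\alpha(1+\eta)^2s/N$. Then $t_s\le\hat t\le2\sqrt{\log k}$, so $|F_{t_s}|>\gamma s$. By \eqref{eq:strong} every strong edge is selected, and therefore
\begin{equation}\label{eq:S}
|\Gamma|\le(1-\FDP)R<(1-\gamma)(1+\eta)s\le s .
\end{equation}
Together with \eqref{eq:eta}, this gives
\begin{equation}\label{eq:bad}
|F_{t_s}|>G(t_s)N+x'|\Gamma|+\eta s .
\end{equation}

It remains to sum the probability of \eqref{eq:bad} over the grid points that satisfy the deterministic inequality $|\Gamma|\le s$ from \eqref{eq:S}. Put
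\[
L_s=\max\{\log(N/s),\,L\},\qquad q=\lfloor L_s^2/4\rfloor\le(\log k)^2 .
\]
By \eqref{eq:r}, Lemma~\ref{l:key} applies. If $s\ge q^7\pi_*N$, use \eqref{eq:key2}. Otherwise $G(t_s)\le s/N\le q^7e^{-L_s}$, and we use \eqref{eq:key1}. In both cases, for large $k$, the probability of \eqref{eq:bad} is at most $\exp\{-(1-2\eta)JL_s\}$. There are $O(L)$ grid points above $\pi_*N$, and the bounds at the other points form a geometric series. The sum is thus $O(L)\,\pi_*^{(1-2\eta)J}$. Since $\eta$ is arbitrarily small, the upper bound follows.

\emph{Lower bound.} Use the example with this $m$, with $w=k\sqrt{\pi_*}/2$ and with $\sqrt n\,\kappa=\sqrt{2L}+L^{1/4}$. Then $|E_0|\sim\pi_*N/4$, so $\boldsymbol\Omega_0\in\cG^-$. Since $1+\xi_m>1+x=(1-\alpha)/(1-\gamma)$, we can fix $\eta>0$ such that, for large $k$,
\[
s:=\frac{(1-\eta)|E_\kappa|}{1-\alpha}>\frac{|E_0|}{1-\gamma}\ge r .
\]
Under $P_0$, the event $\{R\ge s\}$ implies $\FDP>\gamma$ and $R\ge r$. Since $n\kappa^2\sim2L$, Lemma~\ref{l:ex} reduces the claim to $P_\kappa(R\ge s)\to1$.

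Define $t$ by $G(t)N=\alpha s$. By \eqref{eq:G}, $t\le\sqrt{2L}+o(1)$ and $t\le2\sqrt{\log k}$. Under $P_\kappa$, Lemma~\ref{l:power} shows that $(1-o_P(1))|E_\kappa|$ edges have $|T_{ij}|>t$.

Next consider the $(1-o(1))N$ pairs of vertices outside the blocks. For these vertices, the $Y_i$ are independent standard Gaussian vectors. By rotation invariance, the variables
\[
U_{ij}=\sqrt n\,\frac{\ip{Y_i}{Y_j}}{\|Y_i\|\,\|Y_j\|}
\]
are pairwise independent. On $\cE$, the variable $U_{ij}$ differs from $T_{ij}$, and from the standard normal variable $\ip{Y_i}{Y_j}/\|Y_i\|$, by at most
\[
\psi'=\psi_k+O\big((\log k)^2/\sqrt n\big)=o(1/\sqrt{\log k}).
\]
By \eqref{eq:G},
\[
P_\kappa(|U_{ij}|>t+\psi')\ge G(t+2\psi')-P_\kappa(\cE^c)=(1-o(1))G(t).
\]
Since $G(t)N\to\infty$, Chebyshev's inequality shows that at least $(1-o_P(1))\alpha s$ of these pairs have $|T_{ij}|>t$.

Finally, $|E_\kappa|+\alpha s=s+\eta|E_\kappa|$. So, with probability tending to one, at least $s$ pairs have $|T_{ij}|>t$. Because $\hat\alpha\ge\alpha$, the point $t$ then belongs to the set in \eqref{eq:that}. Hence $\hat t\le t$ and $R\ge s$.
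\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor}]
For the GFC procedures, define $t$ by $G(t)=\alpha\pi_*/10$. Then $t\le\sqrt{2L}+o(1)$ and $t\le2\sqrt{\log k}$. In the stated class, Lemma~\ref{l:power} shows that $(1-o_P(1))|E|$ edges have $|T_{ij}|>t$. With probability tending to one, this number is at least $\pi_*N/10$. Then $\hat t\le t$, and all of these edges are selected.

For a general rule, use the example with $m=m(\gamma/(1-\gamma))$ and $w=k\sqrt{\pi_*}/2$. For large $k$, the model $\boldsymbol\Omega_\kappa$ lies in the stated class and $\boldsymbol\Omega_0$ lies in $\cG^-$. Since $1+\xi_m>1/(1-\gamma)$, the event $A=\{R>|E_0|/(1-\gamma)\}$ has $P_\kappa(A)\to1$. Under $P_0$, it implies $\FDP>\gamma$ and $R\ge r$. Lemma~\ref{l:ex} gives the lower bound. In the two cases mentioned at the end of the corollary, $(\gamma-\alpha)/(1-\gamma)$ is regular and gives the same value of $m(\cdot)$ as $\gamma/(1-\gamma)$. Theorem~\ref{th:fdp} then shows that GFC attains the bound.
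\end{pf}

\begin{pf}[Proof of Lemma~\ref{l:A2}]
The algebra follows \citet{liu2013}, and the Lasso bound is the standard one \citep{brt2009}. We give the details in order to track the failure probability. All statements below hold with overwhelming probability, uniformly in the indices.

Put $\Delta=d\ell$ in case (a) and $\Delta=d^2\ell$ in case (b). In both cases $\Delta/\sqrt n=o(1/\sqrt{\log k})$. By \eqref{eq:C1}, $c_0^{-1}\le\omega_{ii}\le c_0$ and $\beta_{i,j}=O(1)$. By Bernstein's inequality, $\max_{i,j}|Z_{ij}|\le\log k$, so $\|\varepsilon_i\|^2\asymp n$. Let $\widetilde{\mathbf X}$ be the centered data matrix, with columns $\widetilde{\mathbf X}_l$. Put $h_i=\hat\beta_i-\beta_i$, with $h_{i,i}=0$, and
\[
g_i=\varepsilon_i-\hat\varepsilon_i=\widetilde{\mathbf X}h_i+\bar\varepsilon_i\mathbf 1 .
\]
We claim that for all $i$ and $j$, including $i=j$,
\begin{equation}\label{eq:claim}
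\|g_i\|^2=O(\Delta),\qquad h_{j,i}=O(1),\qquad \ip{\varepsilon_i}{g_j}=h_{j,i}\|\varepsilon_i\|^2+O(\Delta).
\end{equation}

\emph{Case (a).} Let $\mathbf P$ be the projection on the span of $\mathbf 1$ and at most $3d$ data columns other than the $i$th. The vector $\varepsilon_i$ is independent of these columns. A chi-square tail bound and a union bound give $\|\mathbf P\varepsilon_i\|^2=O(\Delta)$, simultaneously for all such $\mathbf P$ and all $i$. The vector $g_i$ lies in the range of one such $\mathbf P$. By the least squares property,
\[
\|g_i\|^2\le2\ip{\varepsilon_i}{g_i}\le2\|\mathbf P\varepsilon_i\|\,\|g_i\|.
\]
This proves \eqref{eq:claim} for $i=j$. For $j\ne i$, the vector $g_j-h_{j,i}\varepsilon_i$ also lies in the range of such a $\mathbf P$. So $(\mathbf I-\mathbf P)g_j=h_{j,i}(\mathbf I-\mathbf P)\varepsilon_i$. It follows that $h_{j,i}=O(\sqrt{\Delta/n})$ and
\[
\ip{\varepsilon_i}{g_j}=\ip{\mathbf P\varepsilon_i}{g_j}+h_{j,i}\|(\mathbf I-\mathbf P)\varepsilon_i\|^2=h_{j,i}\|\varepsilon_i\|^2+O(\Delta).
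\]

\emph{Case (b).} Put $\nu=\sqrt{\ell/n}$. By Bernstein's inequality, the following are all at most $\nu/2$ in absolute value: the entries of $\widetilde{\mathbf X}'\widetilde{\mathbf X}/n-\boldsymbol\Sigma$, the means $\bar\varepsilon_i$, and the numbers $n^{-1}\big(\ip{\varepsilon_i}{\widetilde{\mathbf X}_l}-I\{l=i\}\|\varepsilon_i\|^2\big)$. Let $h=h_i$, and let $S$ be the support of $\beta_i$. Comparing the Lasso objective at $\hat\beta_i$ and at $\beta_i$ gives
\[
\|\widetilde{\mathbf X}h\|^2/n+\nu\|h_{S^c}\|_1\le3\nu\|h_S\|_1 .
\]
Thus $\|h\|_1\le4\sqrt d\,\|h\|$. The absolute row sums of $\boldsymbol\Omega$ are at most $c_0(d+1)$, so $\lambda_{\min}(\boldsymbol\Sigma)\ge1/(2c_0d)$. Since $d^2\nu\to0$,
\[
\|\widetilde{\mathbf X}h\|^2/n\ge\{(2c_0d)^{-1}-8d\nu\}\|h\|^2\ge\|h\|^2/(4c_0d).
\]
Therefore $\|h\|_1=O(d^2\nu)$ and $\|\widetilde{\mathbf X}h\|^2=O(\Delta)$. Also
\[
\ip{\varepsilon_i}{g_j}=h_{j,i}\|\varepsilon_i\|^2+O(n\nu\|h_j\|_1+n\nu^2).
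\]
This proves \eqref{eq:claim}.

In both cases, \eqref{eq:claim} gives $\|\hat\varepsilon_i\|^2=\|\varepsilon_i\|^2+O(\Delta)$. It also shows that the terms in $h_{i,j}$ and $h_{j,i}$ cancel in the numerator of $T_{ij}$, which equals
\[
\ip{\varepsilon_i}{\varepsilon_j}+\beta_{j,i}\|\varepsilon_i\|^2+\beta_{i,j}\|\varepsilon_j\|^2+O(\Delta)
=\frac{\ip{Y_i}{Y_j}-\theta_{ij}(\|Y_i\|^2+\|Y_j\|^2)}{\sqrt{\omega_{ii}\omega_{jj}}}+O(\Delta).
\]
Consequently,
\[
T_{ij}=\Big\{1+O\Big(\frac{\log k}{\sqrt n}\Big)\Big\}\Big\{Z_{ij}-\sqrt n\,\theta_{ij}-\theta_{ij}(Z_{ii}+Z_{jj})+O\Big(\frac\Delta{\sqrt n}\Big)\Big\}.
\]
So \eqref{A2} holds with $\psi_k=O\big(\{\Delta+(\log k)^2\}/\sqrt n\big)=o(1/\sqrt{\log k})$.
\end{pf}

\begin{thebibliography}{99}

\bibitem[Bahadur(1960)]{bah1960}
Bahadur, R.~R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22, 229--252.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
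Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Bickel et~al.(2009)]{brt2009}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem[Brualdi and Hoffman(1985)]{bh1985}
Brualdi, R.~A. and Hoffman, A.~J. (1985). On the spectral radius of $(0,1)$-matrices. \emph{Linear Algebra Appl.} 65, 133--146.

\bibitem[Cai and Jin(2010)]{cj2010}
Cai, T.~T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

\bibitem[Carpentier and Verzelen(2019)]{cv2019}
Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.

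\bibitem[Das and Dickhaus(2026)]{dd2026}
Das, N. and Dickhaus, T. (2026). Estimation of the complexity of a network under a Gaussian graphical model. arXiv:2602.21969.

\bibitem[Delattre and Roquain(2016)]{dr2016}
Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.

\bibitem[Dobriban(2026)]{dob2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Erd\H{o}s(1964)]{erd1964}
Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2, 183--190.

\bibitem[Erd\H{o}s and Simonovits(1983)]{es1983}
Erd\H{o}s, P. and Simonovits, M. (1983). Supersaturated graphs and hypergraphs. \emph{Combinatorica} 3, 181--192.

\bibitem[Harel et~al.(2022)]{hms2022}
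Harel, M., Mousset, F. and Samotij, W. (2022). Upper tails via high moments and entropic stability. \emph{Duke Math. J.} 171, 2089--2192.

\bibitem[Janson and Ruci\'nski(2002)]{jr2002}
Janson, S. and Ruci\'nski, A. (2002). The infamous upper tail. \emph{Random Structures Algorithms} 20, 317--342.

\bibitem[Kluger and Owen(2024)]{ko2024}
Kluger, D.~M. and Owen, A.~B. (2024). A central limit theorem for the Benjamini--Hochberg false discovery proportion under a factor model. \emph{Bernoulli} 30. arXiv:2104.08687.

\bibitem[Lei(2026)]{lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Liu(2013)]{liu2013}
Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Ann. Statist.} 41, 2948--2978.

\bibitem[Meinshausen and Rice(2006)]{mr2006}
Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.

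\bibitem[Motzkin and Straus(1965)]{ms1965}
Motzkin, T.~S. and Straus, E.~G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.

\bibitem[Neykov et~al.(2019)]{nll2019}
Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. \emph{Ann. Statist.} 47, 795--827.

\bibitem[Rowlinson(1988)]{row1988}
Rowlinson, P. (1988). On the maximal index of graphs with a prescribed number of edges. \emph{Linear Algebra Appl.} 110, 43--53.

\bibitem[Schweder and Spj{\o}tvoll(1982)]{ss1982}
Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. \emph{Biometrika} 69, 493--502.

\bibitem[Storey et~al.(2004)]{sts2004}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

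\bibitem[Wang et~al.(2010)]{wwr2010}
Wang, W., Wainwright, M.~J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{Proc. IEEE Int. Symp. Inform. Theory}, 1373--1377.

\end{thebibliography}

\end{document}
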